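# On the Limits of Information-Adaptive Splitting: the Complexity of the Matrix Proximal Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splitting method reaches a block $f$ of the objective by minimizing $f$ plus a quadratic. With a fixed quadratic one obtains the $O(1/N)$ rate of the ADMM. With suitably varying quadratics one obtains the $O(\sqrt n\ln(1/\epsilon))$ bound of interior point methods. We show that more information about $f$ does not lead to faster methods, even when the other block is just the nonnegative orthant. The algorithm may be randomized, may use arbitrary positive semidefinite matrices, and may learn all local information about $f$ at every point it visits. Still, $\Theta(\sqrt n)$ oracle calls are needed to reduce the gap of a centered starting point by a large constant factor. Relative accuracy $\epsilon$ requires $\Omega(\min\{n,\sqrt n\ln(1/\epsilon)/\ln n\})$ calls. The $O(1/N)$ rate is optimal already in dimension $O(N^2)$.

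**Keywords:** ADMM, oracle complexity, variable metric, interior point method, randomized algorithm.

**Mathematics Subject Classification:** 90C25, 90C51, 90C60, 68Q25

## 1 Introduction

We study the two-block convex model

$$f^*=\min\{f(x)\;:\;x-y=0,\ y\in\mathbf R^n_+\}. \tag{1}$$

The second block is completely known, while $f$ is available only through an oracle. Gao, Jiang and Zhang [5] arranged such oracles in a hierarchy and designed a variant of the ADMM for each level. The two lower levels provide function values (**ValE**) and gradients (**GraE**). The top level is the following.

**Definition 1.1** ([5]) *The* **MinE** *oracle takes $z\in\mathbf R^n$ and any matrix $H\succeq0$, and returns $\arg\min_x f(x)+\frac12\|x-z\|_H^2$.*

The motivation of [5] is that more information should buy faster convergence. Yet the ADMM hardly uses the freedom in Definition 1.1, since it keeps $H$ fixed. Suppose that an optimal solution and multiplier of (1) have norms at most $D$ and $\rho/2$. After $N$ iterations the ADMM guarantees

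$$f(x)-f^*+\rho\|x-y\|=O(D\rho/N); \tag{2}$$

see [7, 5]. A good choice of metric can help considerably [6]. If $H$ changes at every iteration, the same oracle implements path following, with the $O(\sqrt n\ln(1/\epsilon))$ bound that goes back to Renegar [14]; see [9, 16]. Can dense matrices, random queries or higher derivatives improve on these two rates?

To answer this, we give the algorithm more than the whole hierarchy of [5].

**Definition 1.2** *A call to the* complete oracle *either names a point $x$, or obtains $x$ from the* **MinE** *oracle. It returns $x$ and the germ of $f$ at $x$. Two functions have the same germ at $x$ if they agree on some neighborhood of $x$.*

The germ determines the value, the gradient and every higher derivative that exists. One call therefore pays for any number of solves with the Newton matrix at $x$, and for its exact leverage scores. Computation between calls is free. A randomized algorithm is a distribution over deterministic ones, and we count calls in the worst case.

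As usual for path following, we assume that a centered starting point is given. Let $\mathbf 1$ be the all-ones vector.

**Definition 1.3** *The class $\mathcal F_n$ consists of the closed proper convex functions on $\mathbf R^n$ with $\mathbf 1\in\partial f(\mathbf 1)$, so that $f(\mathbf 1)-f^*\le n$. An* $\epsilon$-solution *is a point $x\ge0$ with $f(x)-f^*\le\epsilon n$.*

Table 1 collects the results.

| | Known upper bound (deterministic, diagonal $H$) | New lower bound (randomized, complete oracle) |
|---|---|---|
| Error (2) after $N$ calls | $O(D\rho/N)$ | $\Omega(D\rho/N)$, with $n=O(N^2)$ |
| Calls, fixed small $\epsilon$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Calls, general $\epsilon$ | $O(\sqrt n\ln\frac1\epsilon)$ | $\Omega(\min\{n,\sqrt n\ln\frac1\epsilon/\ln n\})$ |

Table 1: The complexity of model (1).

Earlier lower bounds restrict either the oracle or the method. Woodworth and Srebro [18] proved an $\Omega(1/N)$ bound for sums of functions with Euclidean proximal oracles, and Li and Lin [11] transferred it to ADMM-type schemes. Related bounds hold for first-order methods [13] and under a linear span condition [4]. These arguments do not cover Definition 1.1, where a known linear coupling can be absorbed into $H$.

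For interior point methods, Todd and Ye [15] showed that a broad class of primal-dual methods needs $\Omega(n^{1/3})$ iterations. The bounds in [1, 2] concern iterates that stay near a central path. On the other hand, the factor $\sqrt n$ can be beaten for special structures, such as low rank [10] and M-matrices [17]. Our bounds assume nothing about barriers, neighborhoods or trajectories.

The construction borrows two ideas. The first is a random chain with decreasing offsets, due to Nemirovski [12]. The second is the use of a convex envelope to hide the rest of such a chain, as in the wall function of Bubeck et al. [3]. The new difficulty is that an answer depends on the hidden data through an arbitrary matrix, so a single call might pass many links.

Section 2 recalls the upper bound. Section 3 constructs the hard functions and proves the first two rows of Table 1, and Section 4 proves the third. Two technical proofs are given in the appendix.

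## 2 The Proximal Path-Following Method

In this section, products and quotients of vectors are taken componentwise.

> **The Proximal Path-Following Method**
>
> Initialize $x^0=s^0=\mathbf 1$ and $\mu_0=1$.
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad\mu_{k+1}=(1-\frac1{4\sqrt n})\mu_k$, $\ H_k=\mathrm{Diag}(s^k/x^k)$, $\ z^k=x^k+\mu_{k+1}\mathbf 1/s^k$;
>
> $\quad x^{k+1}=\arg\min_x f(x)+\frac12\|x-z^k\|^2_{H_k}$;
>
> $\quad s^{k+1}=H_k(z^k-x^{k+1})$.
>
> **end for**

The analysis is the classical one of Kojima, Mizuno and Yoshise [9]. We include it for completeness.

**Theorem 2.1** *For $f\in\mathcal F_n$, the point $x^N$ is an $\epsilon$-solution whenever $N\ge4\sqrt n\ln(2/\epsilon)$.*

*Proof.* We show by induction that $x^k,s^k>0$, $s^k\in\partial f(x^k)$ and $\|x^ks^k-\mu_k\mathbf 1\|\le\mu_k/4$. Drop the index and let $\Delta x,\Delta s$ be the increments. Then

$$s\,\Delta x+x\,\Delta s=\mu^+\mathbf 1-xs,\qquad x^+s^+=\mu^+\mathbf 1+\Delta x\,\Delta s .$$

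Optimality gives $s^+\in\partial f(x^+)$, hence $\langle\Delta x,\Delta s\rangle\ge0$. Therefore

$$\|\Delta x\,\Delta s\|\le\frac12\left\|\frac{\mu^+\mathbf 1-xs}{\sqrt{xs}}\right\|^2\le\frac12\cdot\frac{(\mu/2)^2}{3\mu/4}=\frac\mu6\le\frac{\mu^+}4 .$$

Thus $x^+s^+>0$. Since also $sx^++xs^+=\mu^+\mathbf 1+xs>0$, both $x^+$ and $s^+$ are positive. Finally, convexity gives $f(x^N)-f^*\le\langle x^N,s^N\rangle\le2n\mu_N$. □

## 3 The Lower Complexity Bound

### 3.1 Preliminaries and Notations

A convex function on $\mathbf R^n$ is *standard* if it equals $\frac12\|x\|^2$ for $\|x\|\ge n$. If $F$ is standard, then so is its conjugate $F^*$. Moreover, $s\in\partial F(x)$ forces $s=x$ as soon as $\|x\|>n$ or $\|s\|>n$.

We first work with a slightly different oracle. A *query* to $F$ is a pair $(H,z)$ with $H\succ0$. Its *answer* is the unique pair $(x,s)$ with $s=H(z-x)\in\partial F(x)$. The algorithm receives the answer together with its *record*. Two functions have the same record at $(x,s)$ if their subdifferential graphs coincide near $(x,s)$ and their values agree on that part of the graph.

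The hard functions are built by repeating one operation.

**Lemma 3.1** *Let $F$ be standard. Let $\varphi,\psi$ be finite convex functions with $\varphi\le\psi^*$, both smaller than $\frac12\|\cdot\|^2$ at points of norm at least $n$. Define*

$$[F;\varphi,\psi]:=\big(\max\{(\max\{F,\varphi\})^*,\psi\}\big)^* .$$

*Then $F^+=[F;\varphi,\psi]$ is standard, $F^+\ge\varphi$ and $(F^+)^*\ge\psi$. If $s\in\partial F(x)$, $\varphi(x)<F(x)$ and $\psi(s)<F^*(s)$, then $F$ and $F^+$ have the same record at $(x,s)$.*

*Proof.* Each maximum and each conjugation yields a standard function. Let $M=\max\{F,\varphi\}$. Both $M^*$ and $\psi$ are at most $\varphi^*$, so $F^+\ge\varphi$. Also $(F^+)^*=\max\{M^*,\psi\}\ge\psi$.

For the last claim, $M=F$ near $x$. Hence $M^*(s)=F^*(s)>\psi(s)$, and $(F^+)^*=M^*$ near $s$. So the graphs coincide near $(x,s)$, and the values agree by Fenchel's equality. □

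### 3.2 The Hard Functions

Let $c_0\le10^{-3}$ be a sufficiently small absolute constant, and let $T$ be an integer with $300\le T\le c_0\sqrt n$. Fix a set $\Omega$ of at least $n/2+2T$ coordinates. Draw $i_1,j_1,\dots,i_T,j_T$ from $\Omega$ uniformly without replacement. We call this sequence a *chain*. Put

$$w_l=e_{i_l}-e_{j_l},\qquad a_l=\sum_{k\le l}e_{i_k},\qquad \lambda_l=\sum_{k\le l}e_{j_k},\qquad \delta=\frac1{200T},\qquad \kappa_l=\delta(T+l).$$

Let $P_l$ be the projection that sets the coordinates of the first $l-1$ pairs to zero. For $1\le l\le T$, define

$$\begin{aligned}\varphi_l(x)&=\langle\lambda_{l-1}-\tfrac14w_l,x\rangle+\tfrac12\|P_lx\|^2+\tfrac1{32}-\kappa_l(1+\|P_lx\|^2),\\ \psi_l(s)&=\langle a_{l-1}+\tfrac14w_l,s\rangle+\tfrac12\|P_ls\|^2+\tfrac1{32}-\kappa_l(1+\|P_ls\|^2).\end{aligned} \tag{3}$$

Write $a=a_T$, $\lambda=\lambda_T$ and $r=1/(128n)$. Let $\chi(t)=t^2/2$ for $t\le r$, and $\chi(t)=rt-r^2/2$ for $t\ge r$. The last level is

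$$\varphi_{T+1}(x)=\langle\lambda,x\rangle+\chi(\|x-a\|),\qquad \psi_{T+1}(s)=\langle a,s\rangle+\chi(\|s-\lambda\|).$$

Now set

$$F_0=\tfrac12\|\cdot\|^2,\qquad F_l=[F_{l-1};\varphi_l,\psi_l],\qquad F=F_{T+1}.$$

Below, $B(a,r)$ denotes a closed ball.

**Lemma 3.2** *Lemma 3.1 applies at every level. The function $F$ equals $\frac12\|\cdot\|^2$ near $\bar x=4\cdot\mathbf 1/\sqrt n$, and*

$$F(x)=\langle\lambda,x\rangle+\tfrac12\|x-a\|^2\quad\text{for }x\in B(a,r). \tag{4}$$

*Proof.* Let $l\le T$. Then $\psi_l^*(x)=\infty$ unless $(I-P_l)x=a_{l-1}$. In that case $\langle\lambda_{l-1},x\rangle=0$, and

$$\psi_l^*(x)\ge\tfrac12\|P_lx-\tfrac14w_l\|^2-\tfrac1{32}\ge\varphi_l(x).$$

Since $\langle a,\lambda\rangle=0$, the function $\psi_{T+1}^*$ equals $\varphi_{T+1}$ on $B(a,r)$ and is infinite elsewhere. For $\|x\|\ge n$ and $l\le T$ we have

$$\tfrac12\|x\|^2-\varphi_l(x)\ge\tfrac1{200}\|x\|^2-(\sqrt T+1)\|x\|-\tfrac1{32}>0 .$$

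Also $\varphi_{T+1}(x)\le(\sqrt T+1)\|x\|<\frac12\|x\|^2$ there, and the same bounds hold for the $\psi_l$. So Lemma 3.1 applies, and $\varphi_{T+1}\le F\le\psi_{T+1}^*$ gives (4).

At $\bar x$, for $l\le T$,

$$\varphi_l(\bar x)=\psi_l(\bar x)\le\tfrac12\|\bar x\|^2+4c_0+\tfrac1{32}-\tfrac{17}{200}<\tfrac12\|\bar x\|^2 .$$

The last level has values below $1$ at $\bar x$, while $\frac12\|\bar x\|^2=8$. Hence the record of $F_0$ at $(\bar x,\bar x)$ never changes. □

By (4), the point $a$ minimizes $F$ over $\mathbf R^n_+$, with multiplier $\lambda$ and value $0$.

### 3.3 The Complexity at Fixed Accuracy

We now state the main result. Smooth means that the gradient is Lipschitz continuous.

**Theorem 3.3** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $\epsilon\le2^{-12}$. Suppose that a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$ for every smooth strongly convex $f\in\mathcal F_n$. Then it makes at least $c\sqrt n$ calls to the complete oracle.*

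The proof rests on the next proposition, which is proved in the appendix.

**Proposition 3.4** *For every deterministic algorithm querying $F$, with probability at least $0.9$ over the chain, each of its first $\lceil T/8\rceil$ answers $(x,s)$ satisfies*

$$F(x)-\langle\lambda,x\rangle\ge\tfrac1{64}. \tag{5}$$

The idea is as follows. Level $l$ pushes $x$ along $w_l$. Level $l+1$ becomes visible only if the metric lets coordinate $i_l$ move more freely than coordinate $j_l$. A metric chosen before the pair is drawn fails this test at least half of the time. Apart from this effect, later levels are hidden by an offset of order $1/T$ per level. That offset dominates the size $1/\sqrt n$ of a typical coordinate when $T\le c_0\sqrt n$.

The following lemma passes from queries to the complete oracle. For standard $G$ and $\sigma>0$, define the smooth strongly convex function

$$G_\sigma(x)=\min_v\Big\{G(v)+\frac{\|x-v\|^2}{2\sigma}\Big\}+\frac{\sigma}{2(1+\sigma)}\|x\|^2 .$$

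**Lemma 3.5** *Let $(G,a,\lambda)$ be random with finitely many values, where $G$ is standard, $G=\frac12\|\cdot\|^2$ near $\bar x$, $a,\lambda\ge0$ and $G(a)=0$. Suppose that, for every deterministic algorithm, with probability at least $0.8$ its first $N+1$ answers satisfy $G(x)-\langle\lambda,x\rangle\ge\Delta>0$. Then the following hold.*

*(a) Let $\sigma$ be small enough. For every randomized algorithm making $N$ calls to the complete oracle of $G_\sigma$, there is a value of $(G,a,\lambda)$ for which the output $x$ satisfies, with probability at least $0.8$,*

$$G_\sigma(x)-\min_{y\ge0}G_\sigma(y)-\langle\lambda,x\rangle\ge\Delta/2. \tag{6}$$

*(b) If $\epsilon<\Delta/32$, no algorithm with $N$ calls finds an $\epsilon$-solution with probability $2/3$ for every smooth strongly convex $f\in\mathcal F_n$.*

*Proof.* Consider a **MinE** call $(H,z)$ to $G_\sigma$, and minimize over $x$ before $v$. What remains is $G(v)$ plus a quadratic with Hessian

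$$\big((H+\tfrac\sigma{1+\sigma}I)^{-1}+\sigma I\big)^{-1}\succ0 .$$

This is one query to $G$. A call at a named point $x$ is the query $(I/\sigma,x)$. In both cases the answer $(v,s)$ gives $x=v+\sigma s$. The record determines the germ of $G_\sigma$ at $x$, because the proximal map of $G$ is continuous.

Fix the random seed, and regard the output $x$ as one more named point, with answer $(v,s)$. Then

$$G_\sigma(x)-\langle\lambda,x\rangle\ge G(v)-\langle\lambda,v\rangle-\tfrac\sigma2\|\lambda\|^2,\qquad \min_{y\ge0}G_\sigma(y)\le G_\sigma(a)\le\tfrac\sigma2\|a\|^2 .$$

For small $\sigma$, (6) therefore holds with probability at least $0.8$. Averaging over the seed proves (a).

For small $\sigma$ we also have $G_\sigma=\frac12\|\cdot\|^2$ near $\bar x$. Hence $f(x)=\frac n{16}G_\sigma(4x/\sqrt n)$ belongs to $\mathcal F_n$. Since $\langle\lambda,x\rangle\ge0$ for $x\ge0$, (6) gives an error of at least $n\Delta/32$ for $f$. □

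**Proof of Theorem 3.3.** Take $T=\lfloor c_0\sqrt n\rfloor$ and $\Omega=\{1,\dots,n\}$. By Lemma 3.2 and Proposition 3.4, Lemma 3.5 applies to $G=F$ with $\Delta=1/64$ whenever $N+1\le T/8$. □

The same functions show that (2) cannot be improved.

**Corollary 3.6** *There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $D,\rho>0$, the following holds in some dimension $n\le CN^2$. For every randomized algorithm making $N$ calls to the complete oracle, there is a smooth strongly convex $f$ whose optimal solution and multiplier have norms at most $D$ and $\rho/2$, and for which the output $(x,y)$, $y\ge0$, satisfies*

$$\mathsf E\big[f(x)-f^*+\rho\|x-y\|\big]\ge cD\rho/N .$$

*Proof.* Take $T=300N$, $n=\lceil(T/c_0)^2\rceil$ and $f=F_\sigma$. By scaling, we may assume $D=2\sqrt T$ and $\rho=4\sqrt T$. Near $a$, the function $F_\sigma$ is a quadratic that converges to (4) as $\sigma\to0$. So its optimal solution and multiplier converge to $a$ and $\lambda$, which have norm $\sqrt T$. The norm conditions therefore hold for small $\sigma$, and the error is nonnegative.

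For $y\ge0$ we have $\rho\|x-y\|\ge-\langle\lambda,x\rangle$. By (6), the error is at least $1/128=D\rho/(1024T)$ with probability at least $0.8$. □

## 4 The Complexity at High Accuracy

The function $F$ is quadratic both far from the origin and near its solution. We can therefore place a small independent copy at that solution, and repeat.

**Theorem 4.1** *Under the assumptions of Theorem 3.3, the algorithm makes at least*

$$c\,\min\Big\{n,\ \sqrt n\Big(1+\frac{\ln(1/\epsilon)}{\ln n}\Big)\Big\}$$

*calls, for an absolute constant $c>0$.*

*Proof.* Let $T=\lfloor c_0\sqrt n\rfloor$ and

$$m=\min\Big\{\Big\lfloor \frac n{4T}\Big\rfloor,\Big\lfloor\frac{\ln(1/\epsilon)}{7\ln n}\Big\rfloor\Big\}.$$

If $m=0$, the claim follows from Theorem 3.3. Otherwise draw $m$ chains, each from the coordinates not used before. Denote their data by $F^k,a^k,\lambda^k$. Let $\theta=r/(2n)\ge n^{-3}$ and $G^{m+1}=\frac12\|\cdot\|^2$. For $k=m,\dots,1$, define

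$$G^k(x)=\begin{cases}\langle\lambda^k,x\rangle+\theta^2G^{k+1}\big((x-a^k)/\theta\big),&x\in B(a^k,r),\\ F^k(x),&x\notin B(a^k,r/2).\end{cases} \tag{7}$$

If $G^{k+1}$ is standard, the two formulas agree on the overlap by (4). Then $G^k$ is locally convex, hence convex and standard. The function $G=G^1$ equals $\frac12\|\cdot\|^2$ near $\bar x$.

Put $a=\sum_k\theta^{k-1}a^k$ and $\lambda=\sum_k\theta^{k-1}\lambda^k$. The chains use disjoint coordinates, so induction gives

$$G(x)-\langle\lambda,x\rangle=\tfrac12\|x-a\|^2\quad\text{on }B^*:=B(a,\theta^{m-1}r),$$

and $G(a)=0$. By convexity, $G(x)-\langle\lambda,x\rangle\ge\theta^{2m}\ge n^{-6m}$ outside $B^*$.

Consider a query to $G^k$. If the answer of $F^k$ lies outside $B(a^k,r/2)$, then $G^k$ has the same answer and record, and we say that the query *stops* at level $k$. Otherwise the answer of $G^k$ also lies in that ball, by uniqueness of answers. By (7), its record is then obtained from one query to $G^{k+1}$, which is determined by the original query and chain $k$. We say that the query is *forwarded*.

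Fix a deterministic algorithm and chains $1,\dots,k-1$. The queries reaching level $k$, up to the first forwarded one, form a deterministic algorithm for $F^k$. An answer satisfying (5) lies outside $B(a^k,r)$, by (4), so its query stops. Call level $k$ *good* if the first $\lceil T/8\rceil$ queries reaching it, as far as they exist, satisfy (5) for $F^k$. By Proposition 3.4, each level is good with probability at least $0.9$. By Markov's inequality, more than $m/2$ levels are good with probability at least $0.8$.

A query whose answer lies in $B^*$ is forwarded to level $m$ and violates (5) there. Before this happens, at least $T/8$ queries must stop at each good level. So Lemma 3.5 applies with $\Delta=n^{-6m}$ whenever $N+1\le Tm/16$. Since $\epsilon\le n^{-7m}<\Delta/32$, the theorem follows. □

We note two limits of these results. First, for $\ln(1/\epsilon)\le\sqrt n\ln n$, Theorems 2.1 and 4.1 differ by a factor of order $\min\{\ln(1/\epsilon),\ln n\}$. We do not know whether this factor can be removed, and for smaller $\epsilon$ our bound stops growing. Second, the hard functions are not quadratic. This is unavoidable for the complete oracle, since one germ determines a quadratic. The theorems thus concern black-box convex objectives, and give no running time bound for an explicitly stated linear program.

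## 5 Appendix

For $l\le T$, call an answer $(x,s)$ of $F_l$ *blocked* if

$$\tfrac34x_{j_l}+\tfrac14x_{i_l}\le\tfrac\delta4(1+\|P_lx\|^2),\qquad \tfrac34s_{i_l}+\tfrac14s_{j_l}\le\tfrac\delta4(1+\|P_ls\|^2). \tag{8}$$

Throughout, $C$ denotes absolute constants that do not depend on $c_0$. Given the earlier indices, each index of the chain is uniform on at least $n/2$ coordinates.

### 5.1 One Link of the Chain

**Lemma 5.1** *Fix the first $l-1$ pairs and a query $(H,z)$. The answer of $F_l$ is blocked with probability at least $1/3$.*

Write $P=P_l$ and $\mathcal I=[\frac9{10},\frac{10}9]$. The $l$-th pair enters $F_l$ only through $w_l$. For any $w$ in the range of $P$ with $\|w\|=\sqrt2$, let $\Phi_w$ be the function obtained with $w$ in place of $w_l$. The function $F_{l-1}$ is invariant under every orthogonal map $U$ that fixes $\ker P$ pointwise. Hence

$$\Phi_{Uw}(Ux)=\Phi_w(x). \tag{9}$$

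We need two preparatory lemmas.

**Lemma 5.2** *If $s\in\partial\Phi_w(x)$, then there are $h,h'\in\mathcal I$ and $t,t'\in[0,\frac12]$ such that*

$$Ps=hPx-tw,\qquad Px=h'Ps+t'w. \tag{10}$$

*Proof.* We use induction on $l$. Since $P_lw_{l-1}=0$, the subgradients of $F_{l-1}$ satisfy $Ps=hPx$ with $h\in\mathcal I$. This is also true for $F_0$.

A subgradient of a maximum is a convex combination of subgradients of the active functions. So $\max\{F_{l-1},\varphi_l\}$ satisfies the first identity with $t\le\frac14$. Solving for $Px$ shows that its conjugate satisfies the second with $t'\le\frac5{18}$. By (3), taking the maximum with $\psi_l$ preserves this. Solving for $Ps$ gives the first identity with $t\le\frac{25}{81}$. □

**Lemma 5.3** *Let $K=(I+H)^{-1}$, $(i,j)=(i_l,j_l)$ and $w=e_i-e_j$. Let $x$ minimize $\Phi_w+\frac12\|\cdot-z\|_H^2$, and put $R=1+\|Px\|$. There is a random variable $\xi\ge0$ with $\mathsf E\xi\le C/\sqrt n$ such that*

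$$K_{ii}\le K_{jj}\quad\Longrightarrow\quad\tfrac34x_j+\tfrac14x_i\le C\xi R .$$

*Proof.* We use only (9) and the first identity in (10).

*Step 1: a reference point independent of the pair.* Define $\Phi_0(y)=\Phi_{w'}(y)$, where $w'$ is any admissible vector orthogonal to $y$. By (9), this is well defined and depends only on $(I-P)y$ and $\|Py\|$. It is convex, because any two points admit a common $w'$.

Along a smooth path in $y+\mathrm{range}\,P$, the derivative of $\Phi_w$ is almost everywhere of the form $h\langle Py,\dot y\rangle-t\langle w,\dot y\rangle$. Rotating $Py$ along a great circle until it is orthogonal to $w$ gives

$$|\Phi_w(y)-\Phi_0(y)|\le\tfrac12|\langle w,y\rangle|. \tag{11}$$

Moving $Py$ along a ray orthogonal to $w$ gives, for each $v\in\mathrm{range}\,P$, some $\bar h\in\mathcal I$ with

$$\Phi_0(y+v)-\Phi_0(y)=\tfrac{\bar h}2\big(\|Py+v\|^2-\|Py\|^2\big). \tag{12}$$

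Let $(x^\circ,s^\circ)$ be the answer of $\Phi_0$ to $(H,z)$. Taking small $v$ in (12) shows that $Ps^\circ=h^\circ Px^\circ$ with $h^\circ\in\mathcal I$. Let $u=Px^\circ/\|Px^\circ\|$, or $u=0$ if $Px^\circ=0$. Put $\mathcal B=\ker P+\mathbf Ru$, and let $\Pi$ be the orthogonal projection onto $\mathcal B^\perp$. These objects do not depend on $(i,j)$, and $\dim\mathcal B\le2T$.

*Step 2: the true answer is close to the reference.* Let

$$E=\Phi_0(x)-\Phi_0(x^\circ)-\langle s^\circ,x-x^\circ\rangle .$$

The optimality of $x$, the convexity of the quadratic and (11) give

$$E\le\tfrac12\big(|\langle w,x\rangle|+|\langle w,x^\circ\rangle|\big). \tag{13}$$

The subgradient inequality at $x+v$ gives $E\ge\langle s^\circ,v\rangle-\Phi_0(x+v)+\Phi_0(x)$. Use (12) with $v=Ps^\circ-Px$, and then with $v=-\Pi x$. This yields

$$E\ge\tfrac49\|Ps^\circ\|^2-\|Ps^\circ\|\|Px\|,\qquad E\ge\tfrac9{20}\|\Pi x\|^2 .$$

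By (13), $E\le\|Px\|+\|Ps^\circ\|$. The first bound therefore gives $\|Px^\circ\|\le CR$. The second bound and (13) then give

$$\|\Pi x\|^2\le C\big(|x_i-x_j|+(|u_i|+|u_j|)R\big). \tag{14}$$

*Step 3: a formula for the answer.* Let $s=H(z-x)$, take $h,t$ from (10), and put $\tau=1-h$, so $|\tau|\le\frac19$. From $H(x-x^\circ)=s^\circ-s$ and $x^\circ,s^\circ\in\mathcal B$ we get

$$(I+H)(x-x^\circ)\in\tau\Pi x+t\Pi w+\mathcal B .$$

Let $S=\Pi K\Pi$, so that $0\preceq S\preceq I$. Let $Q$ be the orthogonal projection onto $\Pi K\mathcal B$. Applying $\Pi K$ gives

$$(I-\tau S)\Pi x=tSw+v,\qquad v=Qv. \tag{15}$$

The number $\tau$ and the vector $v$ may depend on the pair, but $S$ and $Q$ do not. Define

$$\xi=|u_i|+|u_j|+\sum_{k\ge0}2^{-k}\Big(|(S^{k+1})_{ij}|+\|QS^ke_i\|^2+\|QS^ke_j\|^2\Big).$$

The vector $u$ and the rows of $S^{k+1}$ have norm at most $1$, and $\|QS^k\|_F^2\le2T$. Hence

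$$\mathsf E\xi\le C(1/\sqrt n+T/n)\le C/\sqrt n .$$

Let $A=(I-\tau S)^{-1}S$, so that $\frac9{10}S\preceq A\preceq\frac98S$. Write

$$x_i=tA_{ii}+\eta_i,\qquad x_j=-tA_{jj}+\eta_j,\qquad \eta=\max\{|\eta_i|,|\eta_j|\}.$$

Expand $(I-\tau S)^{-1}$ as a power series. This gives $|A_{ij}|\le\xi$. By Cauchy–Schwarz, it also bounds coordinates $i$ and $j$ of $(I-\tau S)^{-1}v$ by $\sqrt{2\xi}\,\|v\|$. Since $Px-\Pi x=\langle u,x\rangle u$, equation (15) yields

$$\eta\le2\xi R+\sqrt{2\xi}\,\|v\|. \tag{16}$$

*Step 4: absorbing the error.* Suppose that $K_{ii}\le K_{jj}=:d$. From $\Pi e_i=e_i-u_iu$ we get $|S_{ii}-K_{ii}|\le2\xi$, and likewise for $j$. Consequently

$$\|Sw\|^2\le\langle w,Sw\rangle\le4d+8\xi,\qquad |x_i-x_j|\le C(td+\xi+\eta).$$

By (14) and (15), $\|v\|^2\le C(td+\eta+\xi R)$. The arithmetic-geometric mean inequality turns (16) into

$$\eta\le\tfrac1{20}(td+\eta)+C\xi R .$$

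Thus $\eta\le td/19+C\xi R$, and

$$\tfrac34x_j+\tfrac14x_i\le-\big(\tfrac{27}{40}-\tfrac9{32}\big)td+C\xi+\eta\le C\xi R .\qquad\square$$

**Proof of Lemma 5.1.** The vector $s$ minimizes $\Phi_w^*+\frac12\|\cdot-Hz\|^2_{H^{-1}}$. The conjugates satisfy (9). By Lemma 5.2, they also satisfy the first identity in (10) with $-w$ in place of $w$. So Lemma 5.3 applies to $s$ with $i$ and $j$ exchanged, and provides a second variable $\xi'$.

Since $(I+H^{-1})^{-1}=I-K$, the condition in this second application is again $K_{ii}\le K_{jj}$. By symmetry, it holds with probability at least $1/2$. Both inequalities in (8) then follow if $\xi,\xi'\le\delta/C$. By Markov's inequality, this last condition fails with probability at most $C/(\delta\sqrt n)\le Cc_0$, which is below $1/6$ for small $c_0$. □

### 5.2 Proof of Proposition 3.4

Given an answer $(x,s)$ of $F_l$, define the nonnegative vector

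$$\pi=\frac{|P_lx|}{1+\|P_lx\|^2}+\frac{|P_ls|}{1+\|P_ls\|^2},$$

where absolute values are taken componentwise. Then $\|\pi\|\le1$. The answer *expires* at the first $k$ with $l<k\le T$ and

$$\sum_{p=l+1}^k(\pi_{i_p}+\pi_{j_p})>\tfrac\delta2(k-l).$$

Its *cost* is $k-l$ in that case, and $0$ if it never expires.

**Lemma 5.4** *A blocked answer of $F_l$ has the same record for $F_k$ as long as it has not expired at or before $k$. If it never expires, it has the same record for $F$ and satisfies (5).*

*Proof.* Let $k>l$ precede the expiry. By (3), (8) and $\|P_kx\|\le\|P_lx\|$,

$$\begin{aligned}\varphi_k(x)-\varphi_l(x)&\le\tfrac34x_{j_l}+\tfrac14x_{i_l}+\sum_{p=l+1}^k(|x_{i_p}|+|x_{j_p}|)-\delta(k-l)(1+\|P_lx\|^2)\\&\le\big(\tfrac\delta4-\tfrac\delta2(k-l)\big)(1+\|P_lx\|^2)<0 .\end{aligned}$$

Hence $\varphi_k(x)<\varphi_l(x)\le F_l(x)$, and likewise $\psi_k(s)<F_l^*(s)$. The first claim follows from Lemma 3.1 by induction on $k$.

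If the answer never expires, the same calculation gives

$$\langle\lambda,x\rangle-\varphi_l(x)\le\tfrac3{200}(1+\|P_lx\|^2)-\tfrac12\|P_lx\|^2-\tfrac1{32}<-\tfrac1{64}, \tag{17}$$

and likewise $\langle a,s\rangle-\psi_l(s)<-\frac1{64}$. If $\|x\|,\|s\|\le n$, the terms involving $\chi$ in the last level are at most $2nr=\frac1{64}$. So Lemma 3.1 applies once more. Otherwise $x=s$ lies in the region where all standard functions agree. In both cases the record survives, and (17) gives (5). □

**Lemma 5.5** *Let an answer of $F_l$ be determined by the first $l$ pairs. Its expected cost is at most $1/320$.*

*Proof.* Condition on the first $l$ pairs. Let $Y_1,Y_2,\dots$ be independent nonnegative variables with

$$\mathsf P(Y_p>y)=\min\{1,\tfrac2n\#\{i:\pi_i>y\}\},\qquad y\ge0 .$$

By quantile coupling, we may assume that they dominate the successive values $\pi_{i_{l+1}},\pi_{j_{l+1}},\dots$. We have $\mathsf EY_p^2\le2/n$, so $\mathsf EY_p\le\delta/16$ for small $c_0$.

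Let $W=\sup_{k\ge0}\sum_{p\le k}(Y_p-\delta/8)$. A cost $b>0$ implies $\sum_{p\le2b}Y_p>\delta b/2$, and hence $b\le4W/\delta$.

Kingman's inequality [8] states that a random walk with independent, identically distributed increments of mean $-\mu<0$ and variance $V$ has expected supremum at most $V/(2\mu)$. So $\mathsf EW\le16/(\delta n)$. The expected cost is at most $64/(\delta^2n)\le Cc_0^2$, which is below $1/320$ for small $c_0$. □

**Proof of Proposition 3.4.** We may assume that the algorithm never stops. We reveal the pairs one at a time and maintain a list of answers with their records, initially empty. Stage $l=1,\dots,T$ runs as follows.

1. Take the query that the algorithm makes after seeing the current list. It depends only on the first $l-1$ pairs.
2. Draw pair $l$ and compute the answer of $F_l$ to this query.
3. If some entry of the list expires at $l$, delete the earliest such entry and all later ones. Otherwise, append the new answer if it is blocked.

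By Lemma 5.4, the list after stage $l$ is an initial segment of the run on $F_l$. By the same lemma, the final list is an initial segment of the run on $F$, and all its entries satisfy (5). It remains to bound its length.

Let $Z$ be the number of stages whose answer in item 2 is blocked, and let $b_l$ be the cost of the answer from stage $l$. That answer causes at most one deletion. Such a deletion removes at most $b_l$ entries and prevents at most one addition. So the final length is at least $Z-2\sum_lb_l$.

By Lemma 5.1, $Z$ stochastically dominates a binomial variable with parameters $T$ and $1/3$. Hoeffding's inequality gives $\mathsf P(Z<T/4)\le e^{-T/72}\le0.05$. By Lemma 5.5 and Markov's inequality, $\mathsf P(\sum_lb_l>T/16)\le0.05$. Hence the final length is at least $T/8$ with probability at least $0.9$. □
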